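\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\KK{\mathcal{K}_\infty}
\def\BB{\mathcal{B}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\tell{\tilde\ell}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Multiobjective strict dissipativity at a moving equilibrium:\\ storage sets and a converse theorem for weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
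\maketitle

\begin{abstract}
We ask when a nonlinear discrete time system with a compact constraint set is strictly dissipative for every convex combination of $m$ stage costs. This is known to hold if the costs are strictly dissipative at one common equilibrium, a condition that rules out any conflict between them in steady state. We show that the condition becomes necessary and sufficient once the common equilibrium may move and the vector of storage functions may have memory. The equivalence holds for quadratic dissipation margins, $C^3$ data, and optimal equilibria that are unique, interior and nondegenerate and have controllable linearisations. Memory is needed even for linear quadratic problems, and necessity fails without a quadratic margin. When the equivalent conditions hold, we also obtain a model predictive controller without terminal conditions that adapts its weights to the observed costs of an arbitrary admissible benchmark. For long horizons, and from initial states that can reach the first optimal equilibrium, it does as well as the benchmark in every objective on every time window, up to a constant and a loss per step that is exponentially small in the horizon.
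\end{abstract}

\section{Introduction}

Economic model predictive control (MPC) computes a feedback by repeatedly minimising a performance criterion over a finite horizon. For a single criterion, its theory rests on strict dissipativity. Dissipativity implies that no trajectory beats the best equilibrium by more than a constant, and under controllability it is essentially equivalent to optimal steady state operation \cite{AAR12,MAA15}. Its strict form yields turnpike behaviour and performance estimates for MPC, with or without terminal conditions \cite{AAR12,DGSW14,Gru13,GS14}.

With several stage costs $\ell_1,\dots,\ell_m$ there is in general a continuum of efficient equilibria. The multiobjective MPC schemes in \cite{EGKS23,GS17} use terminal conditions built around one equilibrium that is fixed in advance; the difficulties of working without them are discussed in \cite[Chapter 5]{Sti18}. Gr\"une, Kr\"ugel and M\"uller \cite{GKM22} therefore turned to the weighted sums $\ell_\mu=\sum_i\mu_i\ell_i$ and asked when all of them are strictly dissipative. They showed that the optimal equilibrium state must depend continuously on $\mu$, and they gave sufficient conditions, most of which rely on convexity. Their one condition for all weights that needs no convexity is that the $\ell_i$ be strictly dissipative \emph{at the same equilibrium} \cite[Theorem 4.6]{GKM22}.

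In this paper we show that a dynamic version of this last condition is also necessary. Write $z=(x,u)$, and let $z_\mu$ be the optimal equilibrium for $\ell_\mu$. Suppose that the constraint set is compact, the data are $C^3$, and the $z_\mu$ are unique, interior and nondegenerate with controllable linearisations. Our main result, Theorem \ref{thm:main}, says that all weighted sums are strictly dissipative with quadratic margins if and only if a causal rule assigns weights $\mu(k)$ to every admissible trajectory such that
\begin{equation}\label{eq:intro}
\sum_{k=s}^{t-1}\ell_i(z(k))\;\ge\;\sum_{k=s}^{t-1}\Big(\ell_i(z_{\mu(k)})+c\norm{z(k)-z_{\mu(k)}}^2\Big)-C
\qquad\text{for all $i$ and all $s\le t$.}
\end{equation}
Here $c,C>0$ do not depend on the trajectory. Equivalently, the $m$ costs satisfy $m$ separate dissipation inequalities at one moving equilibrium, with a storage \emph{set} in place of the vector of storage functions.

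The difficulty in \eqref{eq:intro} is that a single sequence of equilibria has to serve all objectives and all time windows. Two examples show that this is not automatic. For a linear system with two strictly convex quadratic costs, no vector of ordinary storage functions achieves it, and neither does a finite memory (Proposition \ref{prop:memory}). For a controllable linear system with three polynomial costs, no storage sets exist although all weighted sums are strictly dissipative, with a margin of order six (Example \ref{ex:phase}).

Our construction also leads to an MPC scheme (Theorem \ref{thm:mpc}). It minimises weighted sums without terminal conditions and updates the weights by a projected gradient step. Under the conditions of the main result, and for suitable initial states and tuning, its closed loop matches any admissible benchmark in every objective on every time window. The error is a constant plus a loss per step that decays exponentially in the horizon. With a terminal equality constraint only the constant remains.

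Several ideas come from elsewhere. Passing from scalar guarantees in every direction to a vector guarantee by an adaptive choice of direction is the principle of Blackwell approachability \cite{Bla56}; for its link to gradient methods see \cite{ABH11,Zin03}. The general error bounds of that theory grow like the square root of time, whereas the error in \eqref{eq:intro} is bounded. In ergodic optimisation, the analogue of a vector storage function is a vector-valued Ma\~n\'e lemma. Bochi and Delecroix showed that this lemma fails for continuous coboundaries, while an approximate version holds \cite[Section 2]{Boc18}. Our result is an exact version with memory for systems that are optimally operated at steady state. Finally, correcting a storage function by a linear term goes back to \cite{MAA15} and is used for weighted sums in \cite{GKM22}.

Section \ref{sec:setting} introduces storage sets, and Section \ref{sec:linear} shows with linear dynamics why they are needed. Section \ref{sec:nonlinear} characterises their existence, gives a sufficient condition that allows active constraints, and proves the converse theorem. Section \ref{sec:mpc} treats MPC, and Section \ref{sec:conclusion} lists what remains open.

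\section*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $\one=(1,\dots,1)^T$. Inequalities between vectors are componentwise. The set of weights is $\Delta=\{\mu\in\R^m\mid\mu\ge0,\ \one^T\mu=1\}$. The class $\KK$ consists of the continuous, strictly increasing and unbounded functions on $[0,\infty)$ that vanish at $0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Setting and preliminaries}\label{sec:setting}

Consider the system
\[
x(k+1)=f(z(k)),\qquad z(k)=(x(k),u(k))\in\Y\subset\R^n\times\R^{n_u},
\]
with stage costs $\ell=(\ell_1,\dots,\ell_m)^T$ and $\ell_\mu=\mu^T\ell$. Let $\X$ be the projection of $\Y$ onto $\R^n$, and set
\[
\D=\{z\in\Y\mid f(z)\in\X\},\qquad \E=\{z\in\Y\mid f(z)=x\}.
\]
Throughout, $x$ is the state component of $z$. A trajectory is \emph{admissible} if all $z(k)$ lie in $\D$. The following assumption is in force in the whole paper.

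\begin{assumption}\label{ass:basic}
The set $\Y$ is compact, and $f$ and $\ell$ are continuous. For each $\mu\in\Delta$, the cost $\ell_\mu$ has exactly one minimiser $z_\mu=(x_\mu,u_\mu)$ on $\E$.
\end{assumption}

We write $h(\mu)=\ell_\mu(z_\mu)$. Limits of minimisers are minimisers, so $\mu\mapsto z_\mu$ is continuous, as in \cite[Theorem 4.1]{GKM22}. By compactness, $\ell_\mu(z)-h(\mu)$ is bounded away from zero on $\{(\mu,z)\in\Delta\times\E\mid\norm{z-z_\mu}\ge r\}$ for each $r>0$, and this set is empty for large $r$. Hence there is $\alpha_0\in\KK$ with
\begin{equation}\label{eq:static}
\ell_\mu(z)-h(\mu)\ge\alpha_0(\norm{z-z_\mu})\qquad\text{for all }\mu\in\Delta,\ z\in\E.
\end{equation}

\begin{definition}\label{def:scalar}
The system is \emph{strictly dissipative for $\ell_\mu$} with \emph{margin} $\alpha\in\KK$ if there is a bounded \emph{storage function} $\lambda:\X\to\R$ whose rotated cost satisfies
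\begin{equation}\label{eq:diss}
\tell_\mu(z):=\ell_\mu(z)-h(\mu)+\lambda(x)-\lambda(f(z))\ge\alpha(\norm{z-z_\mu})\qquad\text{for all }z\in\D.
\end{equation}
The margin is \emph{quadratic} if $\alpha(r)=cr^2$ for some $c>0$.
\end{definition}

This property is called strict $(x,u)$-dissipativity in \cite{GKM22}. It forces the uniqueness required in Assumption \ref{ass:basic}. We do not require $\lambda$ to be continuous.

\begin{definition}\label{def:vector}
The system is \emph{multiobjective strictly dissipative} with margin $\alpha\in\KK$ if there are nonempty, uniformly bounded \emph{storage sets} $S(x)\subset\R^m$, $x\in\X$, with the following property. For all $z\in\D$ and $\xi\in S(x)$ there are $\mu\in\Delta$ and $\xi^+\in S(f(z))$ such that
\begin{equation}\label{eq:vector}
\ell_i(z)-\ell_i(z_\mu)+\xi_i-\xi_i^+\ge\alpha(\norm{z-z_\mu}),\qquad i=1,\dots,m.
\end{equation}
\end{definition}

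The stored vector $\xi$ may depend on the past, and it serves as a memory from which the current equilibrium is selected. If the sets are singletons and the equilibrium is constant, then \eqref{eq:vector} is the common equilibrium condition of \cite[Theorem 4.6]{GKM22}. The conclusion of that theorem carries over.

\begin{proposition}\label{prop:easy}
Let $S$ be storage sets with margin $\alpha$. Then, for every $w\in\Delta$,
\begin{equation}\label{eq:support}
\lambda_w(x)=\inf_{\xi\in S(x)}w^T\xi
\end{equation}
is a storage function for $\ell_w$ with margin $r\mapsto\min\{\alpha(r/2),\alpha_0(r/2)\}$.
\end{proposition}

\begin{proof}
Let $z\in\D$ and $\xi\in S(x)$, and take $\mu$ and $\xi^+$ from \eqref{eq:vector}. Weighting \eqref{eq:vector} with $w$ and applying \eqref{eq:static} to $\ell_w(z_\mu)$ gives
\[
\lambda_w(f(z))\le w^T\xi^+\le w^T\xi+\ell_w(z)-h(w)-\alpha(\norm{z-z_\mu})-\alpha_0(\norm{z_\mu-z_w}).
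\]
One of the two norms is at least $\norm{z-z_w}/2$. Now take the infimum over $\xi$.
\end{proof}

\section{Results for linear dynamics}\label{sec:linear}

For singleton storage sets, \eqref{eq:support} is a convex combination of $m$ storage functions. It is observed in \cite[Example 3.3]{GKM22} that convex combinations of \emph{linear} storage functions generally fail, because the Lagrange multiplier is nonlinear in $\mu$. In that example the problem can be avoided by a better choice of storage functions.

\begin{example}
Let $x^+=ax+bu$ be scalar with $b\ne0$, let the $\ell_i$ be strictly convex quadratic polynomials, and let all $z_\mu$ be interior. In the coordinates $y=(x+x^+)/2$ and $v=x^+-x$ we have
\[
\ell_i=q_i(y)+(\beta_iy+\gamma_i)v+r_iv^2
\]
with $q_i$ strictly convex and $r_i>0$. The middle term equals $\lambda_i(x^+)-\lambda_i(x)$ for $\lambda_i(x)=\beta_ix^2/2+\gamma_ix$. Hence $\sum_i\mu_i\lambda_i$ is a storage function for $\ell_\mu$ for every $\mu$.
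\end{example}

With a second input, no such choice need exist.

\begin{proposition}\label{prop:memory}
Let $x^+=x+u_1+u_2$, $\Y=[-2,2]^3$ and
\[
\ell_1=x^2+2u_1^2+u_2^2+6u_1,\qquad \ell_2=x^2+u_1^2+2u_2^2.
\]
The system is strictly dissipative with quadratic margin for every $\ell_\mu$. However, for no finite $M$ does it admit storage sets with at most $M$ elements each.
\end{proposition}

\begin{proof}
For $\mu=(t,1-t)$ we have $z_\mu=(0,-t,t)$ and $h(\mu)=-3t^2$. With $\nu(t)=4t-2t^2$,
\[
\ell_\mu(z)-h(\mu)=x^2+(1+t)(u_1+t)^2+(2-t)(u_2-t)^2+\nu(t)(u_1+u_2).
\]
Thus $\nu(t)x$ is a storage function with quadratic margin.

Let $\lambda_\mu$ be any storage function for $\ell_\mu$, and let $0<\delta<1$. Evaluating \eqref{eq:diss} at $(0,\delta-t,t)$ and $(\delta,-\delta-t,t)$ gives
\begin{equation}\label{eq:slope}
\left|\frac{\lambda_\mu(\delta)-\lambda_\mu(0)}{\delta}-\nu(t)\right|\le3\delta.
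\end{equation}
Suppose that $S(0)$ and $S(\delta)$ have at most $M$ elements, and take $\lambda_\mu$ from \eqref{eq:support}. The quotient in \eqref{eq:slope} is then piecewise affine in $t$ with at most $2M-2$ break points. It is therefore affine on some interval $[t-\tau,t+\tau]$ with $\tau=1/(4M)$, and so
\[
4\tau^2=|\nu(t-\tau)-2\nu(t)+\nu(t+\tau)|\le12\delta.
\]
This is false for small $\delta$.
\end{proof}

In this example $\nu(t)x-4t^2$ is also a storage function, and it is concave in $t$ for every $x\in\X$. As we show next, concavity in the weights is the property that produces storage sets.

\section{Results for nonlinear dynamics}\label{sec:nonlinear}

\subsection{A necessary and sufficient condition for storage sets}

The first theorem needs neither smoothness nor controllability. By a \emph{causal rule} we mean a map that assigns a weight $\mu(k)\in\Delta$ to each admissible trajectory $z(0),\dots,z(k)$. We use Ky Fan's inequality \cite{Fan72} in the following form. Let $\Phi:\Delta\times\Delta\to\R$ be continuous in its first argument and concave in its second, with $\Phi(\mu,\mu)\le0$ for all $\mu$. Then there is $\mu\in\Delta$ with $\Phi(\mu,w)\le0$ for all $w\in\Delta$.

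\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:basic}, the following are equivalent.
\begin{enumerate}[(a)]
\item The system is multiobjective strictly dissipative with some margin $\alpha$.
\item There are uniformly bounded storage functions $\lambda_\mu$ for $\ell_\mu$, $\mu\in\Delta$, with a common margin $\alpha$, such that $\mu\mapsto\lambda_\mu(x)$ is concave and Lipschitz with a constant independent of $x$.
\item There are $\alpha\in\KK$, $C>0$ and a causal rule such that, along all admissible trajectories and for all $i$ and $s\le t$,
\[
\sum_{k=s}^{t-1}\ell_i(z(k))\ge\sum_{k=s}^{t-1}\Big(\ell_i(z_{\mu(k)})+\alpha(\norm{z(k)-z_{\mu(k)}})\Big)-C.
\]
\end{enumerate}
The implications (b)$\Rightarrow$(a) and (a)$\Leftrightarrow$(c) preserve $\alpha$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The family \eqref{eq:support} is an infimum of linear functions of the weight with uniformly bounded coefficients. Thus Proposition \ref{prop:easy} gives the claim.

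(b)$\Rightarrow$(a). Let $|\lambda_w(x)|\le M$ and $|\lambda_w(x)-\lambda_{w'}(x)|\le L\norm{w-w'}_1$. Put $b=M+2L$ and
\[
S(x)=\{\xi\le b\one\mid w^T\xi\ge\lambda_w(x)\text{ for all }w\in\Delta\}.
\]
This set contains $M\one$ and lies in $[-M,b]^m$. Given $z\in\D$ and $\xi\in S(x)$, define
\[
\zeta(\mu)=\xi+\ell(z)-\ell(z_\mu)-\alpha(\norm{z-z_\mu})\one,\qquad
\Phi(\mu,w)=\lambda_w(f(z))-w^T\zeta(\mu).
\]
The function $\Phi$ is continuous in $\mu$, because $z_\mu$ is, and it is concave in $w$. From $\mu^T\xi\ge\lambda_\mu(x)$ and \eqref{eq:diss} we get $\Phi(\mu,\mu)\le0$. Ky Fan's inequality provides a weight $\mu$ for which $\zeta=\zeta(\mu)$ satisfies $w^T\zeta\ge\lambda_w(f(z))$ for all $w$.

Set $\xi_i^+=\min\{\zeta_i,b\}$. Then \eqref{eq:vector} holds, and it remains to check $\xi^+\in S(f(z))$. Let $w\in\Delta$, and let $\tau$ be the sum of the $w_i$ with $\zeta_i>b$. If $\tau=1$, then $w^T\xi^+=b\ge\lambda_w(f(z))$. Otherwise, obtain $w'\in\Delta$ by setting these components to zero and dividing by $1-\tau$. Then $\norm{w-w'}_1=2\tau$, and
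\[
w^T\xi^+=(1-\tau)w'^T\zeta+\tau b\ge\lambda_{w'}(f(z))+\tau(b-M)\ge\lambda_w(f(z)).
\]

(a)$\Rightarrow$(c). Fix an initial element of each $S(x)$ and a choice of $(\mu,\xi^+)$ for each $(z,\xi)$. This defines a causal rule, and summing \eqref{eq:vector} gives (c).

(c)$\Rightarrow$(a). Along an admissible trajectory set
\[
g(k)=\ell(z(k))-\ell(z_{\mu(k)})-\alpha(\norm{z(k)-z_{\mu(k)}})\one,\qquad
\xi_i(t)=\min_{0\le s\le t}\sum_{k=s}^{t-1}g_i(k).
\]
Then $\xi(t)\in[-C,0]^m$ and $\xi(t+1)\le\xi(t)+g(t)$. Let $S(x)$ consist of all $\xi(t)$, $t\ge0$, that arise from trajectories with $x(t)=x$. Each such trajectory can be extended by any $z\in\D$ with state $x$. By causality the extension does not change $\xi(t)$, so \eqref{eq:vector} holds with $\xi^+=\xi(t+1)$.
\end{proof}

\subsection{A sufficient condition that allows active constraints}

Subtracting a function of $\mu$ alone from $\lambda_\mu$ does not affect \eqref{eq:diss}. To obtain (b), it is therefore enough to control the curvature of $\mu\mapsto\lambda_\mu(x)$ uniformly in $x$. We do this under a condition that concerns one weight at a time. It is a version of the hypotheses in \cite[Theorem 5]{MAA15} and \cite[Theorem 4.4]{GKM22} with one more derivative.

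\begin{definition}\label{def:regular}
Let $f$ and $\ell$ be $C^3$. A weight $\mu$ is \emph{regular} if the following hold.
\begin{enumerate}[(i)]
\item Near $z_\mu$ we have $\Y=\{g\le0\}$ for a $C^3$ map $g$ with $g(z_\mu)=0$. The gradients of the components of $g$ and of $x-f(z)$ are linearly independent at $z_\mu$. If $z_\mu$ is interior, then $g$ has no components.
\item There is a storage function for $\ell_\mu$ that agrees near $x_\mu$ with a $C^3$ function.
\item For its rotated cost there is $\kappa\ge0$ such that, at $z_\mu$, the gradient of $\tell_\mu+\kappa^Tg$ vanishes and the Hessian is positive definite on $\{v\mid\nabla g_j(z_\mu)^Tv=0\text{ whenever }\kappa_j>0\}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:regular}
If $f$ and $\ell$ are $C^3$ and every $\mu\in\Delta$ is regular, then the system is multiobjective strictly dissipative with quadratic margin.
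\end{theorem}

The active constraints may change with $\mu$, so the multipliers are only piecewise smooth. We call a continuous map a \emph{$C^2$ selection} if at each point it agrees with one of finitely many fixed $C^2$ maps. The proof uses two lemmas. The first refines the local result of \cite{GKM22,MAA15} by recording the margin and the dependence on $\mu$.

\begin{lemma}\label{lem:local}
Let $\mu^0$ be regular, with storage function $\lambda$. There are an open ball $W\subset\R^m$ around $\mu^0$, a constant $c>0$ and a map $p$ such that $\lambda(x)+p(\mu)^Tx$ is a storage function for $\ell_\mu$ with margin $cr^2$ for all $\mu\in W\cap\Delta$. On this set, $(z_\mu,p(\mu))$ is a $C^2$ selection of maps defined on $W$.
\end{lemma}

\begin{proof}
Let $z^0=z_{\mu^0}$, let $\kappa^0$ be the vector from (iii), and set $J_+=\{j\mid\kappa^0_j>0\}$. Define
\[
F(z,\mu,p)=\tell_{\mu^0}(z)+(\mu-\mu^0)^T\ell(z)+p^T(x-f(z)).
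\]
Then $F(z,\mu,p)-F(z_\mu,\mu,p)$ is the rotated cost of $\ell_\mu$ for $\lambda(x)+p^Tx$.

For $\mu$ near $\mu^0$, the point $z_\mu$ is near $z^0$ and minimises $F(\cdot,\mu,0)$ on $\E$. By (i) there are unique multipliers $p(\mu)$ and $\kappa(\mu)\ge0$ with
\[
\nabla_zF(z_\mu,\mu,p(\mu))+\sum_j\kappa_j(\mu)\nabla g_j(z_\mu)=0,\qquad\kappa(\mu)^Tg(z_\mu)=0.
\]
They are continuous in $\mu$ and equal $(0,\kappa^0)$ at $\mu^0$. In particular, the active set at $z_\mu$ contains $J_+$. For each $J\supset J_+$, consider the equations
\[
\nabla_z(F+\kappa_J^Tg_J)=0,\qquad x=f(z),\qquad g_J(z)=0
\]
in the unknowns $(z,p,\kappa_J)$. By (i) and (iii), their Jacobian at $\mu^0$ is invertible, so they have a locally unique solution of class $C^2$ in $\mu$. Taking for $J$ the active set at $z_\mu$ proves the last assertion.

For the margin, let
\[
H_\mu(z)=F(z,\mu,p(\mu))+\kappa(\mu)^Tg(z)+\gamma\sum_{j\in J_+}g_j(z)^2.
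\]
By (iii) and Finsler's lemma, $\nabla^2H_{\mu^0}(z^0)$ is positive definite for large $\gamma$. Fix such a $\gamma$. Choose a small closed ball $\BB$ around $z^0$ and shrink $W$ so that, for $\mu\in W\cap\Delta$, the point $z_\mu$ lies in the concentric ball of half the radius and
\[
\nabla^2H_\mu\ge2cI,\qquad\gamma|g_j|\le\kappa_j(\mu)\quad(j\in J_+)\qquad\text{on }\BB.
\]
On $\D\cap\BB$ we then have $F(\cdot,\mu,p(\mu))\ge H_\mu$, with equality at $z_\mu$. Since $\nabla H_\mu(z_\mu)=0$, the rotated cost is at least $c\norm{z-z_\mu}^2$ there. On $\D\setminus\BB$ it converges uniformly to $\tell_{\mu^0}$ as $\mu\to\mu^0$, and $\tell_{\mu^0}$ is bounded away from zero on this set. As $\D$ is bounded, the claim follows after reducing $W$ and $c$.
\end{proof}

The second lemma is a special case of the mixing lemma of Vesel\'y and Zaj\'\i\v{c}ek \cite{VZ89}, stated for the closed set $\Delta$. We include the short proof.

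\begin{lemma}\label{lem:mixing}
Let $a:\Delta\to\R$ be a $C^2$ selection of $a_1,\dots,a_q\in C^2(\R^m)$. Then $a$ is Lipschitz, and there is a Lipschitz function $R$ on $\Delta$ such that $R+a$ and $R-a$ are convex.
\end{lemma}

\begin{proof}
Restrict all functions to a segment in $\Delta$, parametrised by arc length. Every convergent sequence has a subsequence on which $a$ equals a fixed $a_j$, and then $a=a_j$ at the limit too. Thus the Dini derivatives of $a$ are bounded by the largest Lipschitz constant of the $a_j$, and $a$ is Lipschitz.

Let $R=\sum_{j,l}|a_j-a_l|+K\norm{\mu}^2$. At an interior point $t$ of the segment write $\delta_\tau\psi=\psi(t+\tau)-2\psi(t)+\psi(t-\tau)$. For all $j,l$ we have $\delta_\tau|a_j-a_l|\ge-C\tau^2$. Along some sequence $\tau\downarrow0$ there are fixed $j,l$ with $a(t+\tau)=a_j(t+\tau)$ and $a(t-\tau)=a_l(t-\tau)$. Then $a_j(t)=a_l(t)=a(t)$, and
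\[
|\delta_\tau a|\le C\tau^2+|a_j-a_l|(t-\tau)\le C\tau^2+\delta_\tau|a_j-a_l|.
\]
If $K$ is large, independently of the segment and of $t$, then $\delta_\tau(R\pm a)>0$ along this sequence. Hence $R\pm a$ minus an affine function never has an interior maximum on a segment. This proves convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Cover $\Delta$ by finitely many balls $W_j$ from Lemma \ref{lem:local}, with associated $\lambda^j$ and $p^j$. Take nonnegative $\theta_j\in C_c^\infty(W_j)$ that sum to one on $\Delta$. For fixed $\mu$, inequality \eqref{eq:diss} is preserved under convex combinations of storage functions. Thus
\begin{equation}\label{eq:family}
\lambda_\mu(x)=\sum_j\theta_j(\mu)\big(\lambda^j(x)+p^j(\mu)^Tx\big)
\end{equation}
defines storage functions with a common quadratic margin.

This expression is a finite sum $\sum_qa_q(\mu)b_q(x)$, where the $b_q$ are bounded and the $a_q$ are $C^2$ selections of functions on $\R^m$. Let $R_q$ correspond to $a_q$ by Lemma \ref{lem:mixing}. For each $x$, the function $a_qb_q(x)-\norm{b_q}_\infty R_q$ is a nonnegative combination of the concave functions $a_q-R_q$ and $-a_q-R_q$. Therefore $\lambda_\mu(x)-\sum_q\norm{b_q}_\infty R_q(\mu)$ satisfies condition (b) of Theorem \ref{thm:general} with a quadratic margin.
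\end{proof}

\subsection{The converse theorem}

For interior equilibria, controllability allows us to drop every regularity hypothesis on the storage functions.

\begin{assumption}\label{ass:smooth}
The maps $f$ and $\ell$ are $C^3$. For each $\mu\in\Delta$, the point $z_\mu$ lies in the interior of $\Y$ and the linearisation of $f$ at $z_\mu$ is controllable.
\end{assumption}

We call $z_\mu$ \emph{nondegenerate} if $\ell_\mu(z)-h(\mu)\ge c\norm{z-z_\mu}^2$ on $\E$ for some $c=c(\mu)>0$. This static condition is necessary for a quadratic margin.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:smooth} hold, and let every $z_\mu$ be nondegenerate. Then the following are equivalent.
\begin{enumerate}[(i)]
\item For each $\mu\in\Delta$, the system is strictly dissipative for $\ell_\mu$ with a quadratic margin.
\item The system is multiobjective strictly dissipative with a quadratic margin.
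\item There are $c,C>0$ and a causal rule such that \eqref{eq:intro} holds along all admissible trajectories.
\end{enumerate}
\end{theorem}

No uniformity in $\mu$ is assumed in (i). Under Assumption \ref{ass:smooth}, the $n$-step end point map has a surjective derivative with respect to the inputs at each $z_\mu$. The implicit function theorem and compactness of $\{z_\mu\mid\mu\in\Delta\}$ give $r,C>0$ with the following property.
\begin{quote}
(LC) If $\mu\in\Delta$ and $\norm{x-x_\mu}\le r$, then there are admissible trajectories of length $n$ from $x$ to $x_\mu$ and from $x_\mu$ to $x$ with $\norm{z(k)-z_\mu}\le C\norm{x-x_\mu}$.
\end{quote}

\begin{lemma}\label{lem:smoothing}
Let Assumption \ref{ass:smooth} hold, and suppose that $\ell_\mu$ has a storage function with quadratic margin. Then it has one with quadratic margin that is a polynomial of degree at most two near $x_\mu$. In particular, $\mu$ is regular.
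\end{lemma}

\begin{proof}
Translate so that $z_\mu=0$ and $h(\mu)=0$, and let $(A,B)$ be the linearisation. By controllability, $[I-A,\,-B]$ has full row rank. So there is a multiplier $\nu$ with
\[
L(z):=\ell_\mu(z)+\nu^T(x-f(z))=z^THz+o(\norm z^2).
\]
After subtracting $\nu^Tx$ and a constant from the given storage function, we have a bounded $\lambda$ with $\lambda(0)=0$ and
\begin{equation}\label{eq:L}
L(z)+\lambda(x)-\lambda(f(z))\ge c_0\norm z^2\qquad\text{on }\D.
\end{equation}
Summing \eqref{eq:L} along the two trajectories in (LC) gives $|\lambda(x)|\le C\norm x^2$ near $0$. By boundedness this estimate extends to $\X$.

\emph{Step 1: a local quadratic storage function.} Let $Q(z)=z^THz-c_0\norm z^2$. Take a finite trajectory $\bar z(k)$ of the linearisation from $0$ to $0$, and apply the inputs $\tau\bar u(k)$ to the nonlinear system. For small $\tau$ the resulting trajectory is admissible, equals $\tau\bar z(k)+O(\tau^2)$, and ends at a state of size $O(\tau^2)$. The value of $\lambda$ there is $O(\tau^4)$. Summing \eqref{eq:L}, dividing by $\tau^2$ and letting $\tau\to0$ gives $\sum_kQ(\bar z(k))\ge0$.

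We now use the required supply of Willems \cite{Wil72}. For $N\ge n$, let $q_N(y)$ be the infimum of $\sum_kQ(\bar z(k))$ over the linear trajectories of length $N$ from $0$ to $y$. Appending a return path to $0$ shows $q_N(y)\ge-C\norm y^2$, uniformly in $N$. As a finite partial minimum of a quadratic form, $q_N$ is a quadratic form. Waiting at $0$ shows $q_{N+1}\le q_N$. Thus $q_N$ converges to a quadratic form $q$, and $q_{N+1}(Ax+Bu)\le q_N(x)+Q(z)$ gives $q(Ax+Bu)\le q(x)+Q(z)$. Hence, for some $r_0>0$,
\begin{equation}\label{eq:q}
L(z)+q(x)-q(f(z))\ge\tfrac{c_0}2\norm z^2\qquad\text{if }\norm z\le r_0.
\end{equation}

\emph{Step 2: gluing.} For $\eps>0$ let
\[
\chi(s)=\min\{1,\max\{0,\eps\log(r_0/s)\}\},\qquad\chi(0)=1.
\]
Then $\chi=1$ near $0$, $\chi=0$ on $[r_0,\infty)$, and $|\chi(s)-\chi(t)|\le\eps|\log(s/t)|$. Put $d=q-\lambda$ and $\lambda'(x)=\lambda(x)+\chi(\norm x)d(x)$. For $0\ne z\in\D$ and $\theta=\chi(\norm z)$,
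\begin{align*}
L(z)+\lambda'(x)-\lambda'(f(z))
={}&(1-\theta)\big[L(z)+\lambda(x)-\lambda(f(z))\big]+\theta\big[L(z)+q(x)-q(f(z))\big]\\
&+\big(\chi(\norm x)-\theta\big)d(x)-\big(\chi(\norm{f(z)})-\theta\big)d(f(z)).
\end{align*}
By \eqref{eq:L} and \eqref{eq:q}, the first line on the right is at least $c_0\norm z^2/2$. There is $K\ge1$ with $\norm{f(z)}\le K\norm z$ on $\D$. Since $|d(y)|\le C\norm y^2$ on $\X$, each term in the second line has modulus at most
\[
C\eps\norm z^2\sup_{0<\tau\le K}\tau^2|\log\tau|.
\]
For small $\eps$ we obtain the margin $c_0\norm z^2/4$. Thus $\lambda'(x)+\nu^Tx$ is the required storage function. Its rotated cost is smooth near the interior point $0$ and grows quadratically, so it has zero gradient and a positive definite Hessian there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) holds, then all weights are regular by Lemma \ref{lem:smoothing}, and Theorem \ref{thm:regular} gives (ii). Statements (ii) and (iii) are equivalent by Theorem \ref{thm:general}. Finally, for a fixed weight $w$, the proof of Proposition \ref{prop:easy} uses \eqref{eq:static} only for that weight. By nondegeneracy we may take $\alpha_0$ quadratic there, so (ii) implies (i).
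\end{proof}

Without a quadratic margin, strict dissipativity of all weighted sums need not yield storage sets. The obstruction is a gain made by moving slowly around a loop of efficient equilibria.

\begin{example}\label{ex:phase}
Let $x^+=x+u$ in $\R^2$ and $\Y=\{\norm x\le2,\ \norm u\le2\}$. Let $a_1,a_2,a_3$ be unit vectors with sum zero, let $F(x)=\norm x^2(x_2,-x_1)^T$, and set
\[
\ell_i(x,u)=\norm x^6-a_i^Tx+\norm u^2+\eps F(x)^Tu,\qquad i=1,2,3.
\]
Then $u_\mu=0$ and $6\norm{x_\mu}^4x_\mu=\sum_i\mu_ia_i$, so Assumptions \ref{ass:basic} and \ref{ass:smooth} hold. The function $x\mapsto\eps F(x_\mu)^Tx$ gives the rotated cost
\[
\tell_\mu(z)=\beta(x,x_\mu)+\norm u^2+\eps\big(F(x)-F(x_\mu)\big)^Tu,
\]
where $\beta(x,y)=\norm x^6-\norm y^6-6\norm y^4y^T(x-y)$. By Taylor's formula and homogeneity,
\[
\beta(x,y)\ge6\norm{x-y}^2\int_0^1(1-t)\norm{y+t(x-y)}^4\,dt\ge c\norm{x-y}^2(\norm x+\norm y)^4.
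\]
Moreover, $\norm{F(x)-F(y)}\le3\norm{x-y}(\norm x+\norm y)^2$. Fix $\eps>0$ so small that $\eps^2\norm{F(x)-F(y)}^2\le\beta(x,y)$. Then
\[
\tell_\mu(z)\ge\tfrac12\beta(x,x_\mu)+\tfrac12\norm u^2\ge c\norm{z-z_\mu}^6\qquad\text{on }\D.
\]
Thus all weighted sums are strictly dissipative, with a common margin and uniformly bounded linear storage functions.

Suppose that storage sets exist. By Theorem \ref{thm:general} there is a family of storage functions $\lambda_\mu$ that is uniformly Lipschitz in $\mu$. Let $y_0,\dots,y_K=y_0$ be equally spaced points, ordered counterclockwise, on a circle of small radius $\varrho$ around $0$. Then $y_k=x_{\mu(k)}$ for weights with $\sum_k\norm{\mu(k+1)-\mu(k)}\le C\varrho^5$. Apply \eqref{eq:diss} with weight $\mu(k)$ at the state $y_k$ and the input $v_k=y_{k+1}-y_k$. Summation gives
\[
\sum_k\big(\norm{v_k}^2+\eps F(y_k)^Tv_k\big)\ge\sum_k\big(\lambda_{\mu(k)}-\lambda_{\mu(k+1)}\big)(y_{k+1})\ge-C\varrho^5.
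\]
As $K\to\infty$, the left side tends to $\eps\oint F^Tdx=-2\pi\eps\varrho^4$. This is a contradiction for small $\varrho$. Hence there are no storage sets, whatever the margin.
\end{example}

\section{Application to multiobjective MPC}\label{sec:mpc}

The sequence $z_{\mu(k)}$ in \eqref{eq:intro} is in general not a trajectory, and Ky Fan's inequality gives no formula for it. We now obtain a corresponding estimate for an explicit closed loop.

Let $z(k)$, $k\ge0$, be any admissible trajectory, which we call the \emph{benchmark}. It may come from another controller or from a planner whose preferences change over time. Fix a horizon $N$, a period $T$, a step size $\eta>0$ and a weight $\mu^0\in\Delta$. For $j=0,1,\dots$, the closed loop $\hat z=(\hat x,\hat u)$ is generated as follows.
\begin{enumerate}[(1)]
\item At each time $k\in I_j=\{jT,\dots,(j+1)T-1\}$, minimise the sum of $\ell_{\mu^j}$ over the admissible trajectories of length $N$ that start at $\hat x(k)$. Apply the first input of any minimiser.
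\item With $\Pi_\Delta$ the Euclidean projection onto $\Delta$, set
\[
G_j=\sum_{k\in I_j}\big(\ell(z(k))-\ell(\hat z(k))\big),\qquad\mu^{j+1}=\Pi_\Delta(\mu^j-\eta G_j).
\]
\end{enumerate}
The scheme sees the benchmark only through its past costs. It uses neither storage functions nor optimal equilibria.

\begin{theorem}\label{thm:mpc}
Let Assumptions \ref{ass:basic} and \ref{ass:smooth} and condition (i) of Theorem \ref{thm:main} hold, and let $N_0\ge n$. There are integers $T,N_1$ and constants $\eta_0,c,C>0$ and $\rho\in(0,1)$ with the following property. Let $N\ge N_1$ and $0<\eta\le\eta_0$, and suppose that $\hat x(0)$ can be steered admissibly to $x_{\mu^0}$ in $N_0$ steps. Then, for every benchmark, the scheme is feasible at all times, and for all $i$ and $s\le t$,
\begin{equation}\label{eq:mpc}
\sum_{k=s}^{t-1}\ell_i(\hat z(k))\le\sum_{k=s}^{t-1}\Big(\ell_i(z(k))-c\norm{z(k)-\hat z(k)}^2\Big)+\frac C\eta+C\rho^N(t-s).
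\end{equation}
If the terminal constraint $x(N)=x_{\mu^j}$ is added in step (1), the same holds without the last term.
\end{theorem}

\begin{proof}
All constants below are independent of the weights, the benchmark, $N$ and $\eta$.

\emph{Step 1: properties of the storage functions.} By Lemma \ref{lem:smoothing} all weights are regular. Take the family \eqref{eq:family} and its rotated costs $\tell_\mu$. Since no constraint is active, Lemma \ref{lem:local} shows that $z_\mu$ is Lipschitz in $\mu$. Each local rotated cost in that lemma is bounded, has a bounded Hessian on $\BB$, and vanishes at $z_\mu$ together with its gradient. Therefore
\begin{equation}\label{eq:twosided}
c_1\norm{z-z_\mu}^2\le\tell_\mu(z)\le C\norm{z-z_\mu}^2\qquad\text{on }\D.
\end{equation}
Likewise, $|\lambda^j(x)-\lambda^j(x_\mu)|\le C\norm{x-x_\mu}$ for all $x\in\X$ and $\mu\in W_j\cap\Delta$. The coefficients in \eqref{eq:family} are Lipschitz, and $\lambda^j$ contributes to $\lambda_\mu-\lambda_w$ only if $\mu$ or $w$ lies in $W_j$. It follows that
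\begin{equation}\label{eq:mixed}
\big|(\lambda_\mu-\lambda_w)(x)-(\lambda_\mu-\lambda_w)(x_\mu)\big|\le C\norm{\mu-w}\big(\norm{x-x_\mu}+\norm{\mu-w}\big).
\end{equation}

Let $P=\lfloor N/2\rfloor$, or $P=N$ if the terminal constraint is used, and assume $P\ge N_0$. Let $V_\mu(x)$ be the least sum of $\tell_\mu$ along an admissible trajectory of length $P$ from $x$ to $x_\mu$, and $+\infty$ if there is none. Put $M_0=N_0\sup_{\mu,z}\tell_\mu(z)$. Then $V_\mu(x)\le M_0$ whenever $x_\mu$ can be reached from $x$ in $N_0$ steps, and in particular if $\norm{x-x_\mu}\le r$. By (LC) and \eqref{eq:twosided}, there is $C_1>c_1$ with
\begin{equation}\label{eq:V}
c_1\norm{x-x_\mu}^2\le V_\mu(x)\le C_1\norm{x-x_\mu}^2\qquad\text{whenever }V_\mu(x)\le M_0.
\end{equation}

\emph{Step 2: one MPC step.} We claim that if $N$ is large and $V_\mu(x)\le M_0$, then the problem in step (1) with weight $\mu$ and initial state $x$ has a minimiser, and every minimiser $z^*$ satisfies
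\begin{equation}\label{eq:decrease}
\tell_\mu(z^*(0))+V_\mu(x^*(1))\le V_\mu(x)+\delta,\qquad\delta=C\rho^N.
\end{equation}
The problem is feasible because one can go to $x_\mu$ and stay there, so a minimiser exists by compactness. With the terminal constraint, shifting $z^*$ and appending $z_\mu$ gives \eqref{eq:decrease} with $\delta=0$.

Without it, we use a turnpike argument in the spirit of \cite{DGSW14,GS14}. Comparison with the trajectory just described gives $\sum_k\tell_\mu(z^*(k))\le M_1:=M_0+2\sup_{\mu,x}|\lambda_\mu(x)|$. Moreover, each segment of $z^*$ minimises the sum of $\tell_\mu$ among admissible trajectories with the same length and end points. Set
\[
\sigma(s)=\sum_{k=s}^{N-1-s}\tell_\mu(z^*(k)).
\]
Let $K\ge M_1/(c_1r^2)$ be an integer, and suppose $2(s+K)+2n\le N$. Among the first $K$ indices of this sum there is one with $c_1\norm{x^*(k)-x_\mu}^2\le\sigma(s)/K$, and the same holds among the last $K$. These two indices are at least $2n$ apart. By (LC), the segment between them can be replaced by one that goes to $x_\mu$, waits there and returns. Hence $\sigma(s+K)\le C\sigma(s)/K$, with $C$ independent of $K$.

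Fix $K\ge2C$ and iterate this estimate $\lfloor(P-n-1)/K\rfloor$ times, starting from $s=0$. The remaining sum still contains the indices $P\pm n$. With $\rho=2^{-1/(2K)}$ we obtain $\norm{x^*(P\pm n)-x_\mu}^2\le C\rho^N$. For large $N$, (LC) now gives
\[
\sum_{k=0}^{P+n-1}\tell_\mu(z^*(k))\le V_\mu(x)+C\rho^N,\qquad
V_\mu(x^*(1))\le\sum_{k=1}^{P-n-1}\tell_\mu(z^*(k))+C\rho^N.
\]
For the first inequality, go to $x_\mu$ in $P$ steps and then to $x^*(P+n)$. For the second, follow $z^*$ to $x^*(P-n)$, go to $x_\mu$ and wait one step. Together they prove \eqref{eq:decrease}.

\emph{Step 3: one period.} Put
\[
e_j=\norm{\hat x(jT)-x_{\mu^j}},\qquad d_j=\norm{\mu^{j+1}-\mu^j},\qquad D_j^2=\sum_{k\in I_j}\norm{z(k)-z_{\mu^j}}^2.
\]
With $\gamma=c_1/C_1$, inequalities \eqref{eq:twosided}, \eqref{eq:V} and \eqref{eq:decrease} give $V_\mu(x^*(1))\le(1-\gamma)V_\mu(x)+\delta$. If $N$ is so large that $\delta\le\gamma M_0$, then $\{V_\mu\le M_0\}$ is invariant while the weight is fixed. Choose $T$ such that
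\[
(1-\gamma)^T/\gamma\le\vartheta^2,\qquad\vartheta=\min\{1/2,\ r/(3\operatorname{diam}\X)\}.
\]
From now on, constants may depend on $T$. If $V_{\mu^j}(\hat x(jT))\le M_0$, then
\begin{equation}\label{eq:block}
\sum_{k\in I_j}\tell_{\mu^j}(\hat z(k))\le C(e_j^2+\delta),\qquad e_{j+1}\le\vartheta e_j+C\sqrt\delta+Cd_j.
\end{equation}
Since $d_j\le\eta\norm{G_j}\le C\eta$, we have $e_{j+1}\le r$ for large $N$ and small $\eta$. By induction, the scheme is always feasible and \eqref{eq:block} holds for all $j$. As $\ell$ is Lipschitz on $\Y$, we also obtain
\begin{equation}\label{eq:G}
\norm{G_j}^2\le C\sum_{k\in I_j}\norm{z(k)-\hat z(k)}^2\le C(D_j^2+e_j^2+\delta).
\end{equation}

\emph{Step 4: summation.} Consider the periods $j=a,\dots,b$, and put $\Sigma=\sum_jD_j^2$ and $\Omega=1+\delta(b-a+1)$. By \eqref{eq:block},
\[
e_{j+1}^2\le\tfrac12e_j^2+C\delta+C\eta^2\norm{G_j}^2.
\]
We sum this inequality, insert \eqref{eq:G} and use $e_a\le\operatorname{diam}\X$. For small $\eta$ this yields
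\begin{equation}\label{eq:sums}
\sum_je_j^2\le C(\Omega+\eta^2\Sigma),\qquad\sum_j\norm{G_j}^2\le C(\Omega+\Sigma).
\end{equation}
Let $\Psi_j(\mu)=\lambda_\mu(x(jT))-\lambda_\mu(\hat x(jT))$. Passing to rotated costs and using \eqref{eq:twosided} and \eqref{eq:block} gives
\[
(\mu^j)^TG_j\ge c_1D_j^2-C(e_j^2+\delta)+\Psi_{j+1}(\mu^j)-\Psi_j(\mu^j).
\]
Applying \eqref{eq:mixed} to both trajectories, with $\mu=\mu^{j+1}$ and $w=\mu^j$, we get
\[
|\Psi_{j+1}(\mu^j)-\Psi_{j+1}(\mu^{j+1})|\le Cd_j(D_{j+1}+e_{j+1}+d_j).
\]
By $d_j\le\eta\norm{G_j}$, the Cauchy--Schwarz inequality and \eqref{eq:sums}, the sum of these errors over $a\le j<b$ is at most $C\eta(\Omega+\Sigma)$. The bounded terms $\Psi_j(\mu^j)$ telescope, so
\begin{equation}\label{eq:weighted}
\sum_j(\mu^j)^TG_j\ge(c_1-C\eta)\Sigma-C\Omega.
\end{equation}

It remains to pass from the weights $\mu^j$ to a fixed $w\in\Delta$. As in \cite{Zin03}, nonexpansiveness of the projection gives
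\[
\norm{\mu^{j+1}-w}^2\le\norm{\mu^j-w}^2-2\eta(\mu^j-w)^TG_j+\eta^2\norm{G_j}^2.
\]
The squared diameter of $\Delta$ is at most $2$. Summing and using \eqref{eq:sums} and \eqref{eq:weighted}, we find for small $\eta\le1$ that
\[
\sum_jw^TG_j\ge\sum_j(\mu^j)^TG_j-\frac1\eta-\frac\eta2\sum_j\norm{G_j}^2\ge\frac{c_1}2\Sigma-C\Omega-\frac1\eta.
\]
Take for $w$ the $i$-th unit vector. By \eqref{eq:G} and \eqref{eq:sums}, the sum of $\norm{z(k)-\hat z(k)}^2$ over these periods is at most $C(\Omega+\Sigma)$. This proves \eqref{eq:mpc} for unions of periods. A general window contains at most $2T$ further steps, which change only the constant.
\end{proof}

\begin{remark}
Consider the scheme with the terminal constraint.
\begin{enumerate}[(i)]
\item Let $\beta_i(k)\in[0,1]$ be nonincreasing in $k$. Summation by parts in \eqref{eq:mpc} gives
\[
\sum_{k<t}\beta_i(k)\big(\ell_i(\hat z(k))-\ell_i(z(k))\big)\le C/\eta.
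\]
Thus the guarantee persists when each objective is discounted in its own way, unknown to the controller.
\item If two of the costs have different optimal equilibria, then no closed loop that converges to an equilibrium has this guarantee for all benchmarks. Indeed, by (LC) a benchmark can alternate between these two equilibria and stay longer each time. A convergent closed loop then loses an unbounded amount in one of the two objectives on the corresponding windows.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $C^3$ problems on a compact constraint set whose optimal equilibria are unique, interior, nondegenerate and linearly controllable, strict dissipativity of all weighted sums with quadratic margins is equivalent to one vector dissipation inequality with quadratic margin at a moving equilibrium. The link between the two is concavity of the storage functions in the weights. The examples show that neither the memory nor the quadratic margin can simply be omitted.

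Some questions remain open. With active constraints, our existence result assumes locally smooth storage functions and a strong second order condition, and we have no counterpart of Theorem \ref{thm:mpc}. We do not know whether stabilisability can replace controllability in Theorem \ref{thm:main}. Finally, Example \ref{ex:phase} needs a loop of weights that encloses area, so it does not decide whether the quadratic margin is needed for two objectives.

\end{document}
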